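# Revealed costs of STEM without instruments: a generalized Roy model with bounded earnings elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the non pecuniary cost of a sector from one cross-section of choices and realized earnings, in a two-sector Roy model where costs differ across individuals. We use no instrument. We restrict neither the joint distribution of potential earnings nor the information behind agents' rational forecasts. The identifying assumption is that the slopes of the log odds of choice in expected earnings lie between known bounds. Under this assumption and a moment condition, we give explicit sharp bounds on the choice probability at each pair of expected earnings. When costs are independent of expected earnings, we do the same for each point of the cost distribution. With logit taste shocks of known scale and perfect foresight, costs are point identified for any number of sectors. The identified set for the distribution of potential earnings is then a reweighted set of couplings, which yields a sharp lower bound on the entry caused by a cost reduction.

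**Keywords:** generalized Roy model, partial identification, sharp bounds, imperfect foresight, compensating differentials, women in STEM.

## Introduction

Do women stay out of science, technology, engineering and mathematics (STEM) because they expect to earn more elsewhere, or because these fields carry a non pecuniary cost? The question is hard because earnings are observed only in the chosen field. In a nonparametric Roy model, every cross-section is compatible with a zero cost. It suffices to give each woman the same earnings in both sectors and to let her break the tie as observed.

Henry, Méango and Mourifié (2024, hereafter HMM) obtain bounds on the cost by assuming that role models shift potential utilities upward. Their analysis leaves three difficulties. Costs cannot differ between women with the same earnings and covariates. Aggregating majors into two sectors may invalidate the instrument. Most importantly, the conclusions depend on what students know. HMM find significant costs under perfect foresight and uninformative bounds under imperfect foresight, and they show that wrongly assuming perfect foresight can produce spurious costs.

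We use a different source of identification. In the zero cost explanation above, an arbitrarily small change in relative pay would move everyone into one sector. Dispersion in tastes rules this out, and it restricts the data far more than one might expect. Suppose that a woman with potential earnings $(Y_0,Y_1)$ chooses STEM, $D=1$, with odds $\exp\{\theta(Y_1-c-Y_0)\}$. Weight each observation by the inverse of its exponentiated utility. Each type of woman then contributes the same expected weight to both sectors, so realized earnings $Y$ satisfy
$$
c=\frac1\theta\log\frac{\mathbb E[(1-D)e^{-\theta Y}]}{\mathbb E[De^{-\theta Y}]}.
$$
Given $\theta$, the cost is identified without an instrument, whatever the joint distribution of $(Y_0,Y_1)$.

Our main results remove both the logit specification and perfect foresight. We assume that the slopes of the log odds in expected earnings lie in a known interval $[a,b]$, and that $\mathbb E[e^{-bY}]$ is finite. Theorem 2 gives sharp bounds on choice probabilities when costs may depend on expected earnings. Theorem 3 gives pointwise sharp bounds on the cost distribution when they do not. In the latter case, if STEM is the minority choice, an upper bound $b$ alone gives a finite sharp lower bound on the median cost. This bound is a trimming formula, and it holds for every information structure.

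For logit tastes we treat any number of sectors. We characterize the utilities that rationalize the data under perfect and imperfect foresight. Under perfect foresight, we also characterize the compatible distributions of talent, bound the entry that a cost reduction would cause, and show what is identified after aggregation.

These results do not nest those of HMM. The slope bound replaces their instrument, and it excludes their deterministic selection rule. It must in general come from outside the data. Proposition 2 gives conditions under which the data identify it in the logit case.

### Related Literature

Heckman and Honoré (1990) establish the limits of identification in the nonparametric Roy model. Bayer, Khan and Timmins (2011), D'Haultfœuille and Maurel (2013) and Lee and Park (2023) identify costs without idiosyncratic taste shocks, through support, independence, separability or exclusion restrictions on earnings. Eisenhauer, Heckman and Vytlacil (2015) allow heterogeneous costs and use excluded shifters. Hsieh, Hurst, Jones and Klenow (2019) recover occupational barriers under a Fréchet distribution of talent. Mourifié, Henry and Méango (2020) and Bertanha et al. (2026) derive bounds from stochastic monotonicity. Honoré and Hu (2020) bound the coefficients of a linear selection model without exclusion.

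The closest model is that of Wu and Xin (2026), who also work with strictly positive choice probabilities. They recover potential outcome distributions for a given selection function and estimate its parameters. Their method requires potential outcomes to be independent given observed and latent characteristics. We allow arbitrary dependence, a nonparametric selection function and unknown information.

Several of our tools have precedents. The weighting identity is algebraically that of Bennett (1976) and Meng and Wong (1996) for ratios of normalizing constants. Exponential tilting is used in sensitivity analysis when selection is modeled on one potential outcome at a time (Scharfstein, Rotnitzky and Robins, 1999; Franks, D'Amour and Feller, 2020). Dickstein and Morales (2018) combine odds with Jensen's inequality to handle unknown information, given a measure of returns for every agent. Characterizing identified sets by duality follows Galichon and Henry (2011). The least favorable information in Lemma 3 is related to bi-pooling (Arieli et al., 2023), and the trimming in Corollary 1 recalls Lee (2009). To our knowledge, the sharp identification results below are new.

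### Outline

Section 1 sets out the model and derives the bounds. Section 2 treats logit tastes with many sectors. Section 3 gives a numerical illustration, and Section 4 discusses limitations. Appendix A recalls the convex order, and Appendix B contains the proofs.

## 1. Generalized Roy model with heterogeneous costs

The analyst observes a sector $D\in\{0,1\}$, earnings $Y$ (in levels or in logs) and covariates $Z$ known to the agent, such as exposure to role models. All statements are conditional on a value of $Z$, which we suppress until it is needed.

Write $F_d:=\mathbb P(Y\in\cdot\,,D=d)$. This measure has mass $p_d:=\mathbb P(D=d)$ and quantile function $Q_d$ on $(0,p_d)$.

**Assumption 1 (Potential outcomes).** $Y=Y_1D+Y_0(1-D)$ for real random variables $(Y_0,Y_1)$ with unrestricted joint distribution. Moreover, $\mathbb E|Y|<\infty$ and $0<p_1<1$.

**Assumption 2 (Selection).** The agent's information is a $\sigma$-algebra $\mathcal I$ with $\mathbb E[|Y_d|\mid\mathcal I]<\infty$ a.s., and her forecasts are $M_d:=\mathbb E[Y_d\mid\mathcal I]$. Her choice $D$ and her cost $C\in[-\infty,\infty]$ are $\mathcal I$-measurable, and
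$$
M_1-C>M_0\Rightarrow D=1,\qquad M_1-C<M_0\Rightarrow D=0 .
$$
Given $M:=(M_0,M_1)=m$, the cost has a distribution function $\Lambda(\cdot\mid m)$ that is continuous on $\mathbb R$. The function
$$
\ell(m):=\log\frac{\Lambda(m_1-m_0\mid m)}{1-\Lambda(m_1-m_0\mid m)}
$$
is finite and continuous on $\mathbb R^2$.

We call $\ell$ the *choice rule*. Given $M=m$, STEM is chosen with probability $q_1(m):=1/(1+e^{-\ell(m)})$. Put $q_0:=1-q_1$.

Costs are *independent* if $\Lambda(\cdot\mid m)=\Lambda$ does not depend on $m$. There is *perfect foresight* if $(Y_0,Y_1)$ is $\mathcal I$-measurable. *Imperfect foresight* means that $\mathcal I$ is left unrestricted.

**Definition 1 (Identified set).** A rule $\ell$ *rationalizes the data* if some structure $(Y_0,Y_1,C,D,\mathcal I)$ satisfies Assumptions 1 and 2 with that rule and generates $(F_0,F_1)$. The *identified set* of a parameter is the set of its values over all such structures that satisfy the other maintained assumptions.

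### 1.1. Characterization of the set of choice rules that rationalize the data

Within each sector, realized earnings are a mean preserving spread of forecasts. Let $\preceq$ denote the convex order (Appendix A), and define
$$
\mathcal G_d:=\begin{cases}\{G:G\preceq F_d\}&\text{under imperfect foresight},\\ \{F_d\}&\text{under perfect foresight}.\end{cases}
$$
Results in this section cover both cases unless we say otherwise.

**Lemma 1 (Reduction).** *A continuous rule $\ell$ rationalizes the data if and only if there is a probability measure $\nu$ on $\mathbb R^2$ such that, for $d=0,1$, the $m_d$-marginal of $q_d\nu$ belongs to $\mathcal G_d$. If $\ell$ is a non decreasing function of $m_1-m_0$, costs can then be taken independent.*

The problem in Lemma 1 has an explicit solution when the log odds are additively separable. We state it for $J+1$ sectors.

**Lemma 2 (Balance).** *Let $w_0,\dots,w_J$ be positive measurable functions on $\mathbb R$, and put*
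$$
S(m):=\sum_k\frac1{w_k(m_k)},\qquad q_d(m):=\frac1{w_d(m_d)S(m)}.
$$
*Let $G_0,\dots,G_J$ be non zero finite measures with $\int w_d\,dG_d<\infty$. There is a measure $\nu$ such that $q_d\nu$ has $m_d$-marginal $G_d$ for every $d$ if and only if the integrals $\int w_d\,dG_d$ have a common value $\kappa$. The solutions are then exactly the measures $\nu=\kappa S\mu$, where $\mu$ is any coupling of the probability measures $w_dG_d/\kappa$.*

Separable rules also suffice to test every other rule.

**Theorem 1 (Characterization).** *Suppose that $Y$ takes values in a compact interval $K$. A continuous rule $\ell$ rationalizes the data if and only if, for all continuous functions $u_0,u_1$ on $K$,*
$$
\begin{aligned}
\ell(m)\ge u_1(m_1)-u_0(m_0)\text{ on }K^2\ &\Rightarrow\ \max_{G\in\mathcal G_1}\int e^{-u_1}dG\ \ge\ \min_{G\in\mathcal G_0}\int e^{-u_0}dG,\\
\ell(m)\le u_1(m_1)-u_0(m_0)\text{ on }K^2\ &\Rightarrow\ \min_{G\in\mathcal G_1}\int e^{-u_1}dG\ \le\ \max_{G\in\mathcal G_0}\int e^{-u_0}dG.
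\end{aligned}
$$

Theorem 1 describes the identified set for the whole function $\ell$. It covers, for instance, normally distributed costs.

### 1.2. Bounded earnings elasticity

The explicit bounds do not require bounded earnings. They rest on the following assumption.

**Assumption 3 (Bounded elasticity).** For known constants $0\le a\le b<\infty$ with $b>0$, all $m\in\mathbb R^2$ and all $h>0$,
$$
ah\le\ell(m_0,m_1+h)-\ell(m)\le bh,\qquad ah\le\ell(m)-\ell(m_0+h,m_1)\le bh .
$$
Moreover, $\mathbb E[e^{-bY}]<\infty$.

When $Y$ is log earnings, $a$ and $b$ bound the earnings elasticity of the odds of choosing a sector. With independent costs, the slope condition reads
$$
a\Lambda(1-\Lambda)\le\Lambda'\le b\Lambda(1-\Lambda).
$$
The case $a=b$ is the logit model.

The case $a=0$ contains every mixture of logistic distributions $L$ with arbitrary locations and slopes at most $b$. Indeed, concavity gives $\Lambda'\le b\,\mathbb E[L(1-L)]\le b\Lambda(1-\Lambda)$. It also allows infinite costs, that is, women whom no premium would attract.

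### 1.3. Explicit expressions for the bounds on the cost

Define
$$
g^+(x):=\max\{e^{-ax},e^{-bx}\},\qquad g^-(x):=\min\{e^{-ax},e^{-bx}\}.
$$
Fix $(y_0,y_1)$ and put $x_d:=m_d-y_d$. Assumption 3 gives
$$
\ell(m)\ge\ell(y_0,y_1)+\min\{ax_1,bx_1\}-\max\{ax_0,bx_0\}.
$$
Equivalently, $q_1(m)g^+(x_1)\ge e^{\ell(y_0,y_1)}q_0(m)g^-(x_0)$. Taking expectations,
$$
\mathbb E[D\,g^+(M_1-y_1)]\ \ge\ e^{\ell(y_0,y_1)}\,\mathbb E[(1-D)\,g^-(M_0-y_0)].\tag{1.1}
$$
Each side involves only the forecast for the chosen sector. This leads us to define
$$
A_d(y):=\max_{G\in\mathcal G_d}\int g^+(x-y)\,dG(x),\qquad B_d(y):=\min_{G\in\mathcal G_d}\int g^-(x-y)\,dG(x).
$$

**Lemma 3 (Least favorable information).** *Under Assumptions 1 and 3, both extrema are attained, positive and finite, and*
$$
A_d(y)=\mathbb E[1\{D=d\}\,g^+(Y-y)].
$$
*Under perfect foresight, $B_d(y)=\mathbb E[1\{D=d\}\,g^-(Y-y)]$. Under imperfect foresight, with $s_d:=\mathbb E[Y1\{D=d\}]$,*
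$$
B_d(y)=\min_{(t,s)\in K_d}\Big\{t\,e^{-a\left(\frac st-y\right)}+(p_d-t)\,e^{-b\left(\frac{s_d-s}{p_d-t}-y\right)}\Big\}.\tag{1.2}
$$
*Here $K_d:=\{(t,s):0\le t\le p_d,\ \int_0^tQ_d\le s\le\int_{p_d-t}^{p_d}Q_d\}$, and a term of mass zero is read as zero.*

The search over all information structures thus reduces to a convex program in two variables.

**Theorem 2 (Costs that may depend on earnings).** *Under Assumptions 1–3, for each $(y_0,y_1)\in\mathbb R^2$, the identified set for the odds $e^{\ell(y_0,y_1)}$ is*
$$
\left[\frac{B_1(y_1)}{A_0(y_0)},\ \frac{A_1(y_1)}{B_0(y_0)}\right].
$$

For $a>0$, define $c(y)$ by $\ell(y-c(y),y)=0$. This is the premium at which a woman who expects to earn $y$ in STEM is equally likely to choose either sector. It is the counterpart of HMM's income dependent cost. By Theorem 2, its identified set consists of the values $c$ such that $B_1(y)\le A_0(y-c)$ and $B_0(y-c)\le A_1(y)$.

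With independent costs, $\ell(y,y+c)$ does not depend on $y$, so the bounds can be intersected over $y$. Sharpness does not follow from Theorem 2, because the structures that attain its bounds generally have dependent costs. Nevertheless, the intersection is sharp.

**Theorem 3 (Distribution of the cost).** *Under Assumptions 1–3 with independent costs, for each $c\in\mathbb R$, the identified set for $\Lambda(c)/(1-\Lambda(c))$ is the non empty interval $[\underline R(c),\bar R(c)]$, where*
$$
\underline R(c):=\sup_{y\in\mathbb R}\frac{B_1(y+c)}{A_0(y)},\qquad \bar R(c):=\inf_{y\in\mathbb R}\frac{A_1(y+c)}{B_0(y)} .
$$

The proof splits the population into two logit economies, with slopes $a$ and $b$. A separation argument shows that both can satisfy the balance condition of Lemma 2 with the same intercept. Optimality of $y$ then forces their expected returns to lie on opposite sides of $c$. The two choice rules are therefore pieces of a single cost distribution.

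At $c=0$, Theorem 3 gives sharp bounds on the share of women for whom STEM is costly. Inverting it gives sharp bounds on the quantiles $c_\tau:=\inf\{c:\Lambda(c)\ge\tau\}$.

**Corollary 1 (Quantiles of the cost).** *Maintain the assumptions of Theorem 3.*

1. *If $a>0$ and $0<\tau<1$, the identified set for $c_\tau$ is the compact interval $\{c:\underline R(c)\le\tau/(1-\tau)\le\bar R(c)\}$.*
2. *If $a=0$, $p_1<1/2$ and foresight is imperfect, the smallest median cost compatible with the data is*
$$
\min_{0\le t<p_1}\Big\{\frac1b\log\frac{p_0-t}{p_1-t}+T_1(t)-T_0(t)\Big\},\tag{1.3}
$$
*where*
$$
T_1(t):=-\frac1b\log\Big(\frac1{p_1-t}\int_0^{p_1-t}e^{-bQ_1}\Big),\qquad T_0(t):=\frac1{p_0-t}\int_t^{p_0}Q_0 .
$$

Formula (1.3) removes a mass $t$ of the best paid STEM graduates and the same mass of the worst paid other graduates. It then compares a certainty equivalent of the remaining STEM earnings with the mean of the remaining other earnings. The first term converts the imbalance in enrollment into units of earnings.

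*Role models.* Nothing so far links different values of $Z$. Suppose that $Z$ has finite support and $a>0$, and let $[\underline c(z),\bar c(z)]$ be the interval in Corollary 1(1). Assume in addition that role models weakly lower $c_\tau(z)$. This restriction is compatible with the data if and only if $\underline c(z')\le\bar c(z)$ whenever $z\le z'$. The identified set for $c_\tau(z)$ is then
$$
\Big[\max_{z'\ge z}\underline c(z'),\ \min_{z'\le z}\bar c(z')\Big].
$$
Indeed, both endpoints are non increasing selections from the original intervals, and so are their convex combinations. The effect of role models on earnings remains unrestricted.

## 2. Generalized Roy model with logit tastes

Now let $D\in\{0,\dots,J\}$ and $Y=Y_D$, with $p_d>0$ for all $d$. As in HMM, utility need not be quasi-linear.

**Assumption 2′ (Logit selection).** Utility $u(y,d)$ is continuous and strictly increasing in $y$, and $V_d:=\mathbb E[u(Y_d,d)\mid\mathcal I]$ is well defined. The choice $D$ maximizes $V_d+\eta_d$. The shocks $\eta_d$ are $\mathcal I$-measurable, i.i.d. standard Gumbel, and independent of $(V_0,\dots,V_J)$. Both $U:=u(Y,D)$ and $e^{-U}$ are integrable.

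### 2.1. Characterization of utilities and talent distributions

**Theorem 4 (Characterization with logit tastes).** *Maintain Assumption 2′.*

1. *Under perfect foresight, $u$ rationalizes the data if and only if $\mathbb E[1\{D=d\}e^{-U}]$ has the same value $\kappa$ for all $d$. Given such a $u$, the identified set for the distribution of $(Y_0,\dots,Y_J)$ consists of the measures*
$$
\kappa\Big(\sum_ke^{u(y_k,k)}\Big)\mu(dy),\tag{2.1}
$$
*where $\mu$ ranges over all couplings of $\mu_d:=e^{-u(\cdot,d)}F_d/\kappa$, $d=0,\dots,J$.*
2. *Under imperfect foresight, $u$ rationalizes the data if and only if*
$$
\max_d\ p_d\,e^{-\mathbb E[U\mid D=d]}\ \le\ \min_d\ \mathbb E[1\{D=d\}e^{-U}].
$$

### 2.2. Closed form expression for the costs

Take $u(y,d)=\theta(y-c_d)$, with $c_0=0$ and $\theta>0$ known. Let
$$
\mathrm{CE}_d:=-\theta^{-1}\log\mathbb E[e^{-\theta Y}\mid D=d].
$$
This certainty equivalent corrects for selection. It does not reflect aversion to risk.

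**Corollary 2 (Costs).** *Under Assumption 2′ with this utility, the following hold.*

1. *With perfect foresight, costs are point identified:*
$$
c_d=\mathrm{CE}_d-\mathrm{CE}_0+\theta^{-1}\log(p_0/p_d).\tag{2.2}
$$
2. *With imperfect foresight, the identified set for $(c_1,\dots,c_J)$ is obtained by replacing each $\mathrm{CE}_d$ in (2.2), $d=0,\dots,J$, with an arbitrary $e_d\in[\mathrm{CE}_d,\mathbb E[Y\mid D=d]]$.*
3. *Suppose that the forecast errors $Y_d-M_d$ are independent of $\mathcal I$, and that their distributions and $\theta$ are the same at $z$ and $z'$. Then (2.2) gives the exact change $c_d(z')-c_d(z)$.*
4. *With perfect foresight, suppose that sectors are merged into groups. Applied to the groups, (2.2) gives the exact differences between the inclusive costs $-\theta^{-1}\log\sum_{d\in\mathcal S}e^{-\theta c_d}$ of the groups $\mathcal S$.*

Part 2 measures exactly how much of a cost can be spurious when perfect foresight is wrongly imposed. Part 3 shows that, with independent forecast errors of the kind HMM simulate, the variation of costs with role models is not distorted at all. Part 4 allows any heterogeneity in earnings and costs within STEM.

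Point identification is special to the logistic distribution.

**Proposition 1 (Only logit).** *Consider two sectors, perfect foresight and the rule $\ell(m)=\lambda(m_1-m_0-c)$, where $\lambda$ is known, continuous and strictly increasing. The location $c$ is point identified at every finitely supported distribution of the data generated by this model if and only if $\lambda$ is affine.*

The scale $\theta$ can be recovered from a covariate that moves talent but not tastes, an instrument of the type studied by D'Haultfœuille (2010).

**Proposition 2 (Scale).** *In Corollary 2(1), let $J=1$ and let earnings be bounded. Suppose that $(\theta,c_1)$ is the same at $z$ and $z'$. Suppose that the distribution of $(Y_0,Y_1)$ at $z'$ has density $L(Y_1-Y_0)$ with respect to that at $z$, where $L$ is non decreasing and not a.s. constant. Then $\theta$ is the only positive number for which (2.2) gives the same cost at $z$ and $z'$.*

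### 2.3. Sharp bounds on entry into STEM

Split the sectors into a non empty set $\mathcal S$ of STEM fields and its non empty complement $\mathcal N$. Consider a policy that adds $\Delta>0$ to utility in every STEM field and leaves potential earnings unchanged.

Let $x_d$ be the quantile function of $e^{u(y,d)}$ under $\mu_d$. Write $x_{\mathcal S}$ and $x_{\mathcal N}$ for the sums of the $x_d$ over each group, and put
$$
h(x,x'):=\frac{(e^\Delta-1)\,xx'}{x+e^\Delta x'} .
$$

**Corollary 3 (Entry).** *In the setting of Theorem 4(1), fix a utility $u$ that rationalizes the data. The policy raises the STEM share by at least*
$$
\kappa\int_0^1h\big(x_{\mathcal N}(1-t),x_{\mathcal S}(t)\big)\,dt>0,
$$
*and this bound is attained. With two sectors, the identified set for the increase is the closed interval from this value to $\kappa\int_0^1h(x_{\mathcal N}(t),x_{\mathcal S}(t))\,dt$.*

## 3. Numerical illustration

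HMM's sample contains 299 women in STEM and 1,332 in other fields. Take these shares as population values. Suppose, purely for illustration, that log earnings are normal in both sectors, with equal means and standard deviation $\sigma=0.35$, at every value of $Z$. Both of HMM's lower bounds are then zero.

With $\phi$ and $\Phi$ the standard normal density and distribution function, the objective in (1.3) becomes
$$
\frac1b\log\frac{p_0-t}{p_1\,\Phi\big(\Phi^{-1}(1-t/p_1)+b\sigma\big)}-\frac{b\sigma^2}2-\sigma\,\frac{\phi(\Phi^{-1}(t/p_0))}{1-t/p_0}.
$$
The table gives the resulting median costs in log points, rounded to two decimals. Costs are independent in every row. The entries are not estimates.

| Cost distribution | Information | Median cost |
|---|---|---|
| Logistic, $a=b=2$ | Perfect foresight | $0.75$ |
| Logistic, $a=b=2$ | Unrestricted | $[0.62,\ 0.87]$ |
| Any with $a=0$, $b=2$ | Unrestricted | lower bound $0.60$ |
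| Any with $a=0$, $b=4$ | Unrestricted | lower bound $0.04$ |

At $b=2$, about four fifths of the logit cost survives the removal of both perfect foresight and the logistic form. In this example, the elasticity bound matters much more than either.

## 4. Discussion

A bound on how strongly choices respond to earnings can replace instruments and distributional assumptions on talent in measuring non pecuniary costs. Beffy, Fougère and Maurel (2012) and Wiswall and Zafar (2015) find that the choice of major responds weakly to expected earnings, which is the case in which our bounds are most informative. Assumption 3 is stronger than a bound on an average response, however. With dependent costs, it also restricts how tastes covary with forecasts. Results should therefore be reported over a range of values of $b$.

Three limitations remain. Expectations are assumed rational, so pessimism about STEM earnings is counted as a cost. The entry bounds require logit tastes and perfect foresight. Finally, we have studied identification only, and have not developed inference.

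## Appendix A. Convex order

For finite measures $G,F$ on $\mathbb R$ with finite first moments, $G\preceq F$ means that $\int\varphi\,dG\le\int\varphi\,dF$ for every convex $\varphi$. In particular, the two measures have the same mass and mean.

By Strassen (1965), $G\preceq F$ if and only if there is a Markov kernel $k$ such that $\int k(\cdot\mid x)\,dG(x)=F$ and $k(\cdot\mid x)$ has mean $x$ for $G$-almost every $x$. We call $k$ a *martingale kernel*.

We write $|H|$ for the mass of a measure $H$. A *split* of $F$ is a pair of non negative measures that sum to $F$.

## Appendix B. Proofs of results in the main text

**Proof of Lemma 1.** Given a structure, let $\nu$ be the distribution of $M$. The $m_d$-marginal of $q_d\nu$ is $G_d=\mathbb P(M_d\in\cdot\,,D=d)$. On the event $\{D=d\}\in\mathcal I$ we have $M_d=\mathbb E[Y\mid\mathcal I]$. Jensen's inequality gives $G_d\preceq F_d$, with equality under perfect foresight.

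Conversely, draw $M$ from $\nu$. Draw $C$ from the distribution $\Lambda(\cdot\mid M)$ whose log odds at $c$ are $\ell(M)+c-M_1+M_0$. If $\ell(m)=\lambda(m_1-m_0)$ with $\lambda$ non decreasing, use instead the log odds $\lambda(c)$, with any remaining mass at $\pm\infty$. Put $D:=1\{C\le M_1-M_0\}$ and $\mathcal I:=\sigma(M,C)$.

Given $\mathcal I$, draw $Y$ from $k_D(\cdot\mid M_D)$, where $k_d$ is a martingale kernel from $G_d$ to $F_d$. Under perfect foresight, use the identity kernel. Set $Y_D:=Y$ and $Y_{1-D}:=M_{1-D}$. Then $\mathbb E[Y_d\mid\mathcal I]=M_d$ for both $d$, and the structure generates the data. ∎

**Proof of Lemma 2.** We have $q_d\nu=w_d^{-1}(\nu/S)$, and $w_d$ depends only on $m_d$. Hence $q_d\nu$ has $m_d$-marginal $G_d$ if and only if $\nu/S$ has $m_d$-marginal $w_dG_d$. A measure with these marginals exists if and only if they have a common mass $\kappa$. Such measures are exactly $\kappa$ times the couplings of the normalized marginals. Since $\sum_dq_d=1$, every solution has mass $|\nu|=\sum_d|G_d|$. ∎

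**Proof of Theorem 1.** Let $\nu$ be as in Lemma 1, and call the two marginals $G_d\in\mathcal G_d$. Each $G_d$ is carried by $K$ and $q_d>0$, so $\nu$ is carried by $K^2$. If $\ell\ge u_1-u_0$ there, then $q_1e^{-u_1}\ge q_0e^{-u_0}$. Integrating against $\nu$ gives the first implication. The second is symmetric.

Conversely, suppose that $\ell$ does not rationalize the data. As $\nu$ ranges over probability measures on $K^2$, the pairs of marginals in Lemma 1 form a convex, weakly compact set. This set is disjoint from $\mathcal G_0\times\mathcal G_1$, which is also convex and weakly compact. The two sets are therefore strictly separated by a pair of continuous functions $(\varphi_0,\varphi_1)$. Every pair of measures involved has total mass one, so we may subtract the separating constant from both functions. Taking $\nu$ to be a point mass, we obtain
$$
q_0(m)\varphi_0(m_0)+q_1(m)\varphi_1(m_1)>0\ \text{ on }K^2,\qquad \sum_d\max_{G\in\mathcal G_d}\int\varphi_d\,dG<0 .
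$$

One of the two functions takes a negative value. Suppose that it is $\varphi_0$. The first inequality then forces $\varphi_1>0$ on $K$. Define continuous functions $u_0,u_1$ by
$$
e^{-u_1}:=\varphi_1,\qquad e^{-u_0(m_0)}:=\min_{m_1\in K}e^{\ell(m)}\varphi_1(m_1).
$$
Then $\ell\ge u_1-u_0$ and $e^{-u_0}\ge-\varphi_0$. Consequently,
$$
\min_{G\in\mathcal G_0}\int e^{-u_0}dG\ \ge\ -\max_{G\in\mathcal G_0}\int\varphi_0\,dG\ >\ \max_{G\in\mathcal G_1}\int e^{-u_1}dG,
$$
and the first implication fails. If $\varphi_1$ takes a negative value, the second fails by symmetry. ∎

**Proof of Lemma 3.** The function $g^+$ is convex, so $G=F_d$ attains $A_d$. The value is finite because $e^{-ax}\le1+e^{-bx}$. The perfect foresight formula for $B_d$ is immediate.

Under imperfect foresight, for a measure $H\le F_d$ with mass $t$ and first moment $s$, put
$$
\psi_\theta(H):=te^{-\theta s/t},\qquad\psi_\theta(0):=0 .
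$$
The attainable pairs $(t,s)$ form the compact convex set $K_d$. Indeed, for given $t$, the extreme values of $s$ come from the lowest and highest parts of $F_d$, and mixtures give the values in between.

As the perspective of a convex function, $\psi_\theta$ is convex. By Jensen's inequality,
$$
0\le\psi_\theta(H)\le\int e^{-\theta x}dH\le\int(1+e^{-bx})\,dH\qquad(0\le\theta\le b).
$$
The last integral tends to zero uniformly as $|H|\to0$. Hence $\psi$ is jointly continuous in $(\theta,t,s)$ on $[0,b]\times K_d$. The right side of (1.2) is the minimum of
$$
e^{ay}\psi_a(H)+e^{by}\psi_b(H')\tag{B.1}
$$
over splits $(H,H')$ of $F_d$. This minimum is attained and positive.

Take $G\preceq F_d$. Pass its restrictions to $(-\infty,y]$ and $(y,\infty)$ through a martingale kernel. This gives a split $(H,H')$ of $F_d$ whose parts have the same masses and means as those restrictions. The function $g^-(x-y)$ equals $e^{-a(x-y)}$ on the first interval and $e^{-b(x-y)}$ on the second. By Jensen's inequality, $\int g^-(x-y)\,dG$ is at least (B.1).

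Conversely, given a split, collapse each part to a point mass at its mean. The sum $G$ of the two point masses satisfies $G\preceq F_d$, and $\int g^-(x-y)\,dG$ is at most (B.1). ∎

**Proof of Theorem 2.** Inequality (1.1) and Lemma 1 give the upper bound. Exchanging the sectors gives the lower bound.

For sharpness, call a positive function $w_d$ admissible if $w_d(y_d)=1$ and
$$
e^{-bh}w_d(x)\le w_d(x+h)\le e^{-ah}w_d(x)\qquad\text{for all }x\text{ and all }h>0 .
$$
Admissible functions form a convex set. This set contains $g^\pm(\cdot-y_d)$, and its elements are bounded above by $g^+(\cdot-y_d)$. For admissible $w_d$ and $G_d\in\mathcal G_d$, put
$$
r:=\frac{\int w_1\,dG_1}{\int w_0\,dG_0},\qquad\ell(m):=\log\frac{r\,w_0(m_0)}{w_1(m_1)} .
$$
This rule satisfies Assumption 3 and has odds $r$ at $(y_0,y_1)$. It rationalizes the data by Lemma 1 and Lemma 2, the latter applied with weights $(rw_0,w_1)$.

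Choosing $w_1=g^+(\cdot-y_1)$, $w_0=g^-(\cdot-y_0)$ and the optimizers of Lemma 3 makes $r$ equal to the upper bound. The opposite choices give the lower bound. Along the line segment between these two choices of $(w_0,w_1,G_0,G_1)$, the ratio $r$ is continuous. It therefore takes every intermediate value. ∎

**Proof of Theorem 3.** Validity follows from Theorem 2, since $\ell(y,y+c)$ is the log odds of $\Lambda(c)$ for every $y$. For sharpness, subtract $c$ from $Y_1$ and from $C$, so that we may take $c=0$.

If $a=b$, the ratios do not depend on $y$, and every rule satisfying Assumption 3 is an increasing function of $m_1-m_0$. The result then follows from Theorem 2 and Lemma 1. Assume now that $a<b$, and put $\rho:=\bar R(0)$.

Under perfect foresight, redefine $\psi_\theta(H):=\int e^{-\theta x}dH$. In both cases, $B_0(y)$ is then the minimum of (B.1) over splits of $F_0$. Label the parts of a split of $F_d$ as $(F_d^a,F_d^b)$.

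*Step 1: the infimum is attained.* For $\theta\in\{a,b\}$,
$$
A_1(y)\ge e^{\theta y}\int e^{-\theta x}dF_1,\qquad B_0(y)\le e^{\theta y}\psi_\theta(F_0).\tag{B.2}
$$
Using different values of $\theta$ in the two inequalities gives, for some $k>0$,
$$
A_1(y)/B_0(y)\ge k\,e^{(b-a)|y|}.\tag{B.3}
$$
The ratio is continuous in $y$. It therefore attains its infimum $\rho>0$ at some $y^*$.

*Step 2: separation.* We claim that a number $r>0$ satisfies $r\le\rho$ if and only if there are splits of $F_0$ and $F_1$ such that
$$
\int e^{-\theta x}dF_1^\theta\ \ge\ r\,\psi_\theta(F_0^\theta)\qquad\text{for both }\theta=a\text{ and }\theta=b.\tag{B.4}
$$
Consider the following subsets of $\mathbb R^2$, each indexed by all splits:
$$
\mathcal A:=\Big\{\Big(\int e^{-ax}dF_1^a,\int e^{-bx}dF_1^b\Big)\Big\},\qquad\mathcal B:=\big\{\big(\psi_a(F_0^a),\psi_b(F_0^b)\big)\big\}.
$$
The set $\mathcal A$ is convex and compact, as an affine weak\* continuous image of $\{f\in L^\infty(F_1):0\le f\le1\}$. The set $\mathcal B$ is compact, by the same argument under perfect foresight and by the proof of Lemma 3 otherwise. Since $\psi_\theta$ is convex, each point of the convex hull of $\mathcal B$ dominates a point of $\mathcal B$ coordinatewise. So (B.4) is solvable if and only if the compact convex set $\mathcal K:=\mathcal A-r\operatorname{conv}\mathcal B$ meets $\mathbb R^2_+$.

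If $\mathcal K$ misses $\mathbb R_+^2$, separation gives a linear functional with non negative coefficients that is strictly negative on $\mathcal K$. By compactness, the coefficients can be made strictly positive. They are then proportional to $(e^{ay},e^{by})$ for some $y$. Conversely, no such functional exists if $\mathcal K$ meets $\mathbb R_+^2$. Finally,
$$
\max_{(\alpha,\beta)\in\mathcal K}\big(e^{ay}\alpha+e^{by}\beta\big)=A_1(y)-rB_0(y).
$$
Hence (B.4) is solvable if and only if $A_1(y)\ge rB_0(y)$ for all $y$. This proves the claim.

*Step 3: the upper bound is attained.* Take splits that satisfy (B.4) with $r=\rho$. Then
$$
A_1(y^*)\ge\sum_\theta\int e^{-\theta(x-y^*)}dF_1^\theta\ge\rho\sum_\theta e^{\theta y^*}\psi_\theta(F_0^\theta)\ge\rho B_0(y^*)=A_1(y^*).
$$
All these inequalities are therefore equalities. The first shows that $F_1^a$ is carried by $[y^*,\infty)$ and $F_1^b$ by $(-\infty,y^*]$. The second shows that (B.4) holds with equality for both values of $\theta$.

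Under perfect foresight, let $H^\theta:=F_0^\theta$. Otherwise, let $H^\theta$ be $F_0^\theta$ collapsed to a point mass at its mean. In both cases, $H^a+H^b\in\mathcal G_0$ and $\psi_\theta(F_0^\theta)=\int e^{-\theta x}dH^\theta$. The third equality gives
$$
\sum_\theta\int e^{-\theta(x-y^*)}dH^\theta=B_0(y^*)\le\sum_\theta\int g^-(x-y^*)\,dH^\theta .
$$
Since $g^-$ is the smaller of the two exponentials, $H^a$ is carried by $(-\infty,y^*]$ and $H^b$ by $[y^*,\infty)$.

For each $\theta$, apply Lemma 2 to the measures $(H^\theta,F_1^\theta)$ with weights $(\rho e^{-\theta x},e^{-\theta x})$. Equality in (B.4) is exactly the balance condition. We obtain a measure $\nu^\theta$ that generates $(H^\theta,F_1^\theta)$ under the odds $\rho e^{\theta(m_1-m_0)}$. If one of the two measures is zero, so is the other, and we put $\nu^\theta:=0$.

By the support properties, $\nu^a$ is carried by $\{m_1\ge m_0\}$ and $\nu^b$ by $\{m_1\le m_0\}$. On these sets, the respective odds both equal $e^{\lambda(m_1-m_0)}$, where
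$$
\lambda(s):=\log\rho+\min\{as,bs\}.
$$
This rule satisfies Assumption 3. Lemma 1, applied to the probability measure $\nu^a+\nu^b$, shows that it rationalizes the data with independent costs. Its odds at zero are $\rho$.

*Step 4: intermediate values are attained.* For $a'\in[a,b]$, let $\rho(a')$ be the upper bound computed with slope bounds $[a',b]$. By Step 3 and the case of equal slopes, each $\rho(a')$ belongs to the identified set for $[a,b]$. We show that $\rho(\cdot)$ is continuous.

The ratio $A_1(y)/B_0(y)$ is jointly continuous in $(a',y)$, by dominated convergence and the continuity established in the proof of Lemma 3. So $\rho(\cdot)$ is upper semicontinuous. The constant in (B.3) can be chosen independently of $a'$. Locally on $[a,b)$, the infimum may therefore be restricted to a fixed compact set of values of $y$, and $\rho(\cdot)$ is continuous there. Finally, (B.2) with $\theta=b$ gives $\rho(a')\ge\rho(b)$. Together with upper semicontinuity, this gives continuity at $b$.

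Every value in $[\rho(b),\bar R(0)]$ is thus attained. Exchanging the sectors covers all values between $\underline R(0)$ and the lower bound for slopes $[b,b]$. The case of equal slopes covers the remaining interval. ∎

**Proof of Corollary 1.** (1) Raising $y$ by $h>0$ multiplies $g^\pm(x-y)$ by a factor in $[e^{ah},e^{bh}]$. The same then holds for $A_1$ and $B_1$, and for $\underline R$ and $\bar R$ as functions of $c$. Both bounds therefore increase continuously from $0$ to $\infty$. As $\Lambda$ is continuous and strictly increasing, $c_\tau=c$ if and only if $\Lambda(c)=\tau$. Theorem 3 gives the result.

(2) By Theorem 3, $\Lambda(c)\ge1/2$ is possible if and only if $\bar R(c)\ge1$. By Step 2 of its proof, with $a=0$, this holds if and only if some splits satisfy
$$
|F_1^a|\ge|F_0^a|,\qquad e^{bc}\int e^{-bx}dF_1^b\ge\psi_b(F_0^b).
$$
Put $t:=|F_0^a|$. Since $t\le p_1<p_0$, we have $F_0^b\neq0$. Hence $F_1^b\ne0$ and $t<p_1$.

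Given $t$, the integral is largest when $F_1^b$ is the lowest part of $F_1$ with mass $p_1-t$. The right side is smallest when $F_0^b$ is the highest part of $F_0$ with mass $p_0-t$. The condition becomes
$$
e^{bc}(p_1-t)e^{-bT_1(t)}\ge(p_0-t)e^{-bT_0(t)}\qquad\text{for some }t\in[0,p_1).
$$
This says that $c$ is at least (1.3). The minimum in (1.3) exists because the objective is continuous and tends to infinity as $t\uparrow p_1$. ∎

**Proof of Theorem 4.** Under Assumption 2′, $\mathbb P(D=d\mid V)=e^{V_d}/\sum_ke^{V_k}$ (McFadden, 1974). Part 1 is Lemma 2 with $w_d=e^{-u(\cdot,d)}$ and $G_d=F_d$.

For part 2, let $F_d^U:=\mathbb P(U\in\cdot\,,D=d)$ and $G_d:=\mathbb P(V_d\in\cdot\,,D=d)$. As in Lemma 1, $G_d\preceq F_d^U$. Hence
$$
p_de^{-\mathbb E[U\mid D=d]}\le\int e^{-v}dG_d\le\mathbb E[1\{D=d\}e^{-U}].
$$
By Lemma 2, the middle term does not depend on $d$. This proves necessity.

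Conversely, let $\kappa$ belong to all these intervals. Choose a mixture $G_d$ of $F_d^U$ and its collapse to the mean such that $\int e^{-v}dG_d=\kappa$. Then $G_d\preceq F_d^U$. Lemma 2 gives a distribution of $V$ that generates the $G_d$. Draw $\eta$ independently of $V$, put $\mathcal I:=\sigma(V,\eta)$, and construct realized utilities as in Lemma 1. The utility constructed for sector $d$ lies a.s. in the range of $u(\cdot,d)$, which is an interval. Inverting $u(\cdot,d)$ gives the potential earnings. ∎

**Proof of Corollary 2.** The balance condition is $p_de^{\theta(c_d-e_d)}=\kappa$ for all $d$, where
$$
e_d:=-\theta^{-1}\log\mathbb E[e^{-\theta M_d}\mid D=d].
$$
Under perfect foresight, $e_d=\mathrm{CE}_d$. Otherwise, the proof of Theorem 4 shows that the $e_d$ range freely over the stated intervals. This gives parts 1 and 2.

In part 3, independence gives $e_d=\mathrm{CE}_d+\theta^{-1}\log\mathbb E[e^{-\theta(Y_d-M_d)}]$. The last term cancels between $z$ and $z'$.

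For part 4, sum $\mathbb E[1\{D=d\}e^{-\theta Y}]=\kappa e^{-\theta c_d}$ over each group. ∎

**Proof of Proposition 1.** If $\lambda$ is affine, Lemma 2 determines $c$. Otherwise, by continuity, there are $s$ and $h>0$ such that $\lambda(s-h)+\lambda(s+h)\neq2\lambda(s)$. Generate the data with $c=0$ and with $(Y_0,Y_1)$ uniform on the four points $(ih,s+jh)$, $i,j\in\{0,1\}$.

For a candidate $c$, put $O_{ij}(c):=\exp\lambda(s+(j-i)h-c)$. Let $\gamma_{ij}$ be the mass of type $(i,j)$ in sector 0. Matching the data requires
$$
\sum_j\gamma_{ij}=F_0(\{ih\}),\qquad\sum_i\gamma_{ij}O_{ij}(c)=F_1(\{s+jh\}).
$$
Up to sign, the determinant of this system is $O_{00}O_{11}-O_{01}O_{10}$, which is non zero at $c=0$. The solution is strictly positive at $c=0$, and hence for all nearby $c$. The type probabilities $\gamma_{ij}(1+O_{ij}(c))$ then sum to one and rationalize the data. So $c$ is not identified. ∎

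**Proof of Proposition 2.** Potential earnings are bounded, because observed earnings are bounded and all choice probabilities are positive. Take a positive $\theta'\ne\theta$. Put $\delta:=\theta-\theta'$, $X:=Y_1-Y_0$ and $S:=e^{\theta Y_0}+e^{\theta(Y_1-c_1)}$. Then
$$
\frac{\mathbb E[De^{-\theta'Y}\mid z]}{\mathbb E[(1-D)e^{-\theta'Y}\mid z]}=e^{-\theta c_1}\frac{\mathbb E[e^{\delta Y_1}/S\mid z]}{\mathbb E[e^{\delta Y_0}/S\mid z]}=e^{-\theta c_1}\int e^{\delta X}d\xi_z,
$$
where $\xi_z$ is the distribution at $z$ reweighted by $e^{\delta Y_0}/S$ and normalized. The same formula holds at $z'$.

The density of $\xi_{z'}$ with respect to $\xi_z$ is proportional to $L(X)$. The function $L(X)$ is non decreasing in $X$ and not a.s. constant, while $e^{\delta X}$ is strictly monotone. Their covariance under $\xi_z$ is therefore non zero. The displayed ratio thus differs between $z$ and $z'$, and so does the cost (2.2) computed with $\theta'$. ∎

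**Proof of Corollary 3.** Let $X_d:=e^{u(y_d,d)}$, with group sums $X_{\mathcal S}$ and $X_{\mathcal N}$, and let $\gamma:=e^\Delta$. The policy raises a type's probability of choosing STEM by
$$
\frac{\gamma X_{\mathcal S}}{X_{\mathcal N}+\gamma X_{\mathcal S}}-\frac{X_{\mathcal S}}{X_{\mathcal N}+X_{\mathcal S}}=\frac{h(X_{\mathcal N},X_{\mathcal S})}{X_{\mathcal N}+X_{\mathcal S}} .
$$
By (2.1), the share rises by $\kappa\,\mathbb E_\mu[h(X_{\mathcal N},X_{\mathcal S})]$, where $\mu$ can be any coupling. Note that
$$
h(x,x')=(\gamma-1)\min_{0\le w\le1}\{w^2x/\gamma+(1-w)^2x'\}.
$$
Let $W$ be the minimizer at $(X_{\mathcal N},X_{\mathcal S})$, and let $Q_W$ be its quantile function under $\mu$. The expected product of two non negative variables with given marginals is smallest when they are oppositely ordered. Hence
$$
\mathbb E_\mu[W^2X_d]\ge\int_0^1Q_W(t)^2x_d(1-t)\,dt,\qquad\mathbb E_\mu[(1-W)^2X_d]\ge\int_0^1(1-Q_W(t))^2x_d(t)\,dt .
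$$
Sum the first inequality over $\mathcal N$ with weight $1/\gamma$, and the second over $\mathcal S$. Using the minimum formula again gives the lower bound. The coupling $X_d=x_d(t)$ for $d\in\mathcal S$ and $X_d=x_d(1-t)$ for $d\in\mathcal N$, with $t$ uniform, attains it.

With two sectors, use the representation
$$
h(x,x')=(\gamma-1)\int_0^\infty\min\{rx,x'\}\,\frac{2\gamma}{(1+\gamma r)^3}\,dr .
$$
For each $r$,
$$
\mathbb E_\mu\min\{rX_{\mathcal N},X_{\mathcal S}\}=\int_0^\infty\mu(rX_{\mathcal N}>v,\,X_{\mathcal S}>v)\,dv.
$$
The integrand is at most the smaller of the two marginal probabilities, with equality for the comonotone coupling. This gives the upper endpoint. Mixtures of the two extreme couplings give all intermediate values. ∎
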